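# Worst-Case Multicategory Pattern Recognition with Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fraction of a file that must be searched, in order of likelihood, to identify a pattern from $K$ measurements is bounded for all log-concave populations and all independent, additive, log-concave errors. The bounds hold in every dimension, at every error level and for arbitrary correlations. For given entropies they yield the exact worst-case exponential rate of every positive moment of this fraction. For given covariances they replace Bledsoe's small-error approximation by an inequality whose dimensional factor does not depend on $K$. This factor is best possible for normal populations. Granted the recently announced sharp slicing inequality, it is also best possible for log-concave populations.

## 1. Introduction

A face or a fingerprint can be identified by taking $K$ measurements and then going through a large file, most plausible entries first. Bledsoe [1] measured the cost by the average fraction $F_K$ of the file that is examined. Let $\Sigma$ and $\Sigma_E$ be the covariance matrices of the population and of the errors, and let $\lambda_1^2\ge\cdots\ge\lambda_K^2$ be the eigenvalues of $\Sigma_E^{-1}\Sigma$. For normal densities and small errors, his principal result $F_K\simeq D\cdot C\cdot S$ can be written

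$$F_K\simeq\frac{D_K}{\lambda_1\cdots\lambda_K},\qquad D_K=\frac{K!}{\Gamma^2(K/2+1)\,2^{K/2+1}}.\tag{1}$$

Since $D_K^{1/K}\to\sqrt2$, each measurement carries a penalty of $\sqrt2$, the "dimensional effect." Bledsoe also treated uniform densities on balls, and he expected a similar effect in other systems.

We determine here how large the effect can be when both densities are log-concave, a class which includes all of his examples. Neither small errors nor independence among coordinates is assumed. The principal results are in Section 3. Theorems 1 and 2 give the exact worst-case rate, for every positive moment of the searched fraction and every difference of entropies. Theorem 3 passes to covariances and gives, for a search in order of likelihood,

$$F_K\le\frac12\prod_{i=1}^K\Big(1+\frac{\kappa\lambda_i^2}{4}\Big)^{-1/2}.\tag{2}$$

Here $\kappa$ is the absolute constant in the entropy form of the slicing theorem. It is positive by Klartag and Lehec [2], and the preprint [3] announces that it equals $e/2\pi$. Theorem 4 shows that the coefficient $\kappa/4$ cannot be replaced by any number above $e/8\pi$. None of our proofs uses [3].

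The closest earlier work concerns entropy power inequalities. Lieb [4] derived Shannon's inequality from the sharp Young inequality, and Bobkov and Chistyakov [5] extended the method to Rényi entropies. Marsiglietti and Melbourne [6] combined the reverse Young inequality with an entropy comparison of Fradelizi, Madiman and Wang [7]. We borrow this plan. Those papers estimate the entropy of a sum, with the same exponents in all coordinates. We estimate Gallager's integral [8], and to obtain the product in (2) we extend the comparison of [7] to a separate exponent in each coordinate.

Comparisons of log-concave with normal channels, such as [9], control mutual information, which does not by itself give an exponentially small bound on $F_K$. For normal errors, an estimate of Brazitikos and Milman [10, (5.10)] bounds the integral $G_1$ defined below. Their bound is better than ours when all the $\lambda_i$ are small, but it never falls below $e^{-K/8}$.

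## 2. One-Dimensional Case

Definition 1 and Lemma 1 read the same in any dimension, and are stated in $\mathbb R^K$. The rest of this section prepares the estimate for one measurement.

The true value $X$ has density $f$, the error $U$ has density $g$ and is independent of $X$, and $x=X+U$ is observed. Logarithms are natural, $H(f)=-\int f\log f$, and $\varphi(t)=t\log t$ with $\varphi(0)=0$. We fix $\rho>0$ and put

$$r=1+\rho,\qquad b=\rho/r.$$

*Definition 1.* A *search scheme* is a real Borel function $s(x,z)$ such that, for each $x$, every level set of $s(x,\cdot)$ has measure zero. Let

$$F_{Xx}=\int_{s(x,z)\le s(x,X)}f(z)\,dz,\qquad M_\rho=\mathbb E\,F_{Xx}^{\,\rho},\qquad F_K=M_1.$$

The scheme is *matched* if $s(x,z)\le s(x,y)$ implies $g(x-z)\ge g(x-y)$.

The *spherical* scheme $s=|x-z|$ is the one used in [1]. It is matched whenever $g(u)$ is a nonincreasing function of $|u|$, as are the normal and uniform errors assumed there. Every log-concave $g$ has a matched scheme: order by likelihood, and break ties by distance where $g$ is zero or maximal.

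For any scheme and any fixed $x$, the variable $F_{zx}$ is uniform on $[0,1]$ when $z$ has density $f$. By the Neyman–Pearson lemma, a matched scheme therefore minimizes every $M_\rho$.

The first lemma is a continuous form of the bounds of Gallager [8] and Arikan [11].

LEMMA 1. *For bounded $g$ and a matched scheme,*

$$rM_\rho\le G_\rho(f,g):=\int(f*g^{1/r})^r\,dx.$$

PROOF. Fix $x$. Put $v(z)=g(x-z)^{1/r}$, $A=\int vf$, and

$$W(z)=\int_{s(x,y)\le s(x,z)}v(y)f(y)\,dy.$$

Matching gives $W(z)\ge v(z)F_{zx}$. If $A>0$, then $W/A$ is uniform on $[0,1]$ under the density $vf/A$. Hence

$$\int F_{zx}^{\,\rho}\,v^rf\,dz\le\int W^\rho vf\,dz=A^r/r.$$

This is also true if $A=0$. Integrate over $x$. Q.E.D.

For $0\le\theta\le1$ write

$$\alpha=1-b\theta,\qquad\beta=1-b(1-\theta).$$

Thus $\alpha+\beta=1+1/r$ and $r\beta=1+\rho\theta$. In this notation the sharp Young inequality of Beckner [12] and of Brascamp and Lieb [13] is as follows.

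LEMMA 2. *For nonnegative functions on the line, $\|u*v\|_r\le Y(\theta)\|u\|_{1/\alpha}\|v\|_{1/\beta}$, where*

$$2\log Y(\theta)=b[\varphi(\theta)+\varphi(1-\theta)]-\varphi(\alpha)-\varphi(\beta)+\varphi(1/r).$$

The next lemma puts the argument of [7, Th. 2.9] into a form which can be iterated.

LEMMA 3. *Let $\psi:\mathbb R^n\times\mathbb R\to(-\infty,\infty]$ be convex, and suppose that the integral below is always finite. Then*

$$\psi^\sharp(w,a)=-a\log\Big(\frac1a\int e^{-\psi(w,y)/a}\,dy\Big)$$

*is jointly convex in $w$ and $a>0$.*

PROOF. The perspective $p\,\psi(\xi/p,\eta/p)$ is convex in $(p,\xi,\eta)$ for $p>0$. Marginals of log-concave functions are log-concave [14], so

$$\chi(p,\xi)=-\log\int e^{-p\psi(\xi/p,\eta/p)}\,d\eta$$

is convex. The substitution $\eta=py$ gives $\psi^\sharp(w,a)=a\,\chi(1/a,w/a)$. This is the perspective of $\chi$, restricted to an affine subspace. Q.E.D.

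*Definition 2.* A density has *index* $1$ if it is log-concave, and *index* $\frac12$ if it is normal. A normal density may be assigned either index. For $\varepsilon,\delta\in\{\frac12,1\}$ and real $R$, let

$$\begin{aligned}T(\theta,R)={}&-\rho\theta(R-\varepsilon+\delta-\delta\log r)+\tfrac\rho2[\varphi(\theta)+\varphi(1-\theta)]\\&+r(\varepsilon-\tfrac12)\varphi(\alpha)+r(\delta-\tfrac12)[\varphi(\beta)-\varphi(1/r)],\end{aligned}$$

$$m(R)=\exp\min_{0\le\theta\le1}T(\theta,R),\qquad c=r^\delta\big(e\,r^{-1/\rho}\big)^{\varepsilon-\delta}.$$

The number $m(R)$ will be the factor contributed by one measurement when $f$ has index $\varepsilon$ and $g$ has index $\delta$.

LEMMA 4.

(a) *The function $-\log m$ is convex and nondecreasing.*

(b) $m(R)\le(1+e^{2R}/c^2)^{-\rho/2}$.

(c) *A minimizing $\theta$ lies in $(0,1)$ and satisfies*

$$\frac{e^{2R}\alpha^{2\varepsilon}}{\theta\alpha}=\frac{(r\beta)^{2\delta}}{(1-\theta)\beta},\tag{3}$$

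$$\log m(R)=\tfrac\rho2\log(1-\theta)+r(\varepsilon-\tfrac12)\log\alpha+(\delta-\tfrac12)\log(r\beta)+\rho\theta(\varepsilon-\delta).\tag{4}$$

PROOF. (a) The function is a maximum of affine functions of $R$ with slopes $\rho\theta\ge0$.

(b) Convexity gives $\varphi(\alpha)\le\theta\varphi(1/r)$ and $\varphi(\beta)\le(1-\theta)\varphi(1/r)$. Therefore

$$T\le-\rho\theta(R-\log c)+\tfrac\rho2[\varphi(\theta)+\varphi(1-\theta)].$$

Take $\theta=e^{2R}/(c^2+e^{2R})$.

(c) We have

$$\frac1\rho\frac{\partial T}{\partial\theta}=-R+\delta\log r+\tfrac12\log\frac\theta{1-\theta}-(\varepsilon-\tfrac12)\log\alpha+(\delta-\tfrac12)\log\beta.$$

This tends to $-\infty$ at $0$ and to $+\infty$ at $1$, so the minimum is interior. The derivative vanishes exactly when (3) holds, and the right side of (4) equals $T-\theta\,\partial T/\partial\theta$. Q.E.D.

For example, when $\rho=\varepsilon=\delta=1$,

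$$m(R)=\Big(1-\frac\theta2\Big)\sqrt{1-\theta^2},\qquad\text{where}\quad e^{2R}=\frac{4\theta(1+\theta)}{(1-\theta)(2-\theta)}.$$

## 3. Multidimensional Case

*Question:* Do the factors $m$ multiply when the measurements depend on one another, and the errors do as well?

They do, provided each measurement is credited with its conditional entropy. To prove this we integrate one coordinate at a time.

*Definition 3.* For $a\in(0,\infty)^K$ and $u\ge0$ on $\mathbb R^K$, put

$$u_K=u,\qquad u_{i-1}(z_1,\dots,z_{i-1})=\Big(\int u_i^{1/a_i}\,dz_i\Big)^{a_i},\qquad[u]_a=u_0.$$

For a log-concave density $f$, let $q_i$ be the conditional density of $X_i$ given $X_1,\dots,X_{i-1}$, and put $H_i(f)=-\mathbb E\log q_i$.

Thus $H_1(f)+\cdots+H_k(f)$ is the entropy of the first $k$ coordinates. A log-concave density is bounded by $Ae^{-B|z|}$ for some $A,B>0$, and its marginals are log-concave. Hence $[f]_a$ and all the $H_i(f)$ are finite.

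The following iteration is standard for mixed norms [12, 15].

LEMMA 5. *Let $\theta_1,\dots,\theta_K\in[0,1]$, and let $\alpha_i,\beta_i$ correspond to $\theta_i$. For $u,v\ge0$ on $\mathbb R^K$,*

$$\|u*v\|_r\le[u]_{(\alpha_i)}\,[v]_{(\beta_i)}\prod_iY(\theta_i).$$

PROOF. Minkowski's integral inequality and Lemma 2, applied in the last coordinate, give

$$\|(u*v)(z',\cdot)\|_r\le Y(\theta_K)\,(u_{K-1}*v_{K-1})(z'),\qquad z'\in\mathbb R^{K-1}.$$

Take the $L^r$ norm in $z'$ and use induction. Q.E.D.

LEMMA 6. *If $f$ has index $\varepsilon$, then for all $a\in(0,\infty)^K$,*

$$\log[f]_a\le\sum_i\big[(a_i-1)(H_i(f)-\varepsilon)+\varepsilon\varphi(a_i)\big].$$

PROOF. Write $H_i=H_i(f)$. If $f$ is normal, then $f=\prod q_i$, where $q_i$ is normal in $z_i$ with a constant variance $\sigma_i^2$. Successive integration gives

$$[f]_a=\prod_i(2\pi\sigma_i^2)^{(a_i-1)/2}a_i^{a_i/2}.$$

Since $H_i-\frac12=\frac12\log(2\pi\sigma_i^2)$, equality holds for $\varepsilon=\frac12$.

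Now let $\varepsilon=1$, and take $u=f$ in Definition 3. Put

$$\psi_i=-\log u_i+\sum_{j>i}\varphi(a_j),$$

regarded as a function of $(z_1,\dots,z_i,a_{i+1},\dots,a_K)$, with value $+\infty$ if some $a_j\le0$. Then $\psi_K=-\log f$ is convex, and $\psi_{i-1}=\psi_i^\sharp$, the integration being over $z_i$. By Lemma 3, the finite function

$$\psi_0(a)=\sum_i\varphi(a_i)-\log[f]_a$$

is convex on $(0,\infty)^K$. It vanishes at $\mathbf 1=(1,\dots,1)$.

We next find its tangent plane at $\mathbf 1$. Jensen's inequality for the density $q_i$ gives

$$\log u_{i-1}\ge a_i\int q_i\log\frac{u_i^{1/a_i}}{q_i}\,dz_i.$$

Evaluating at $X$ and averaging, we get $\mathbb E\log u_{i-1}\ge\mathbb E\log u_i+a_iH_i$. These expectations are finite, because the $u_i$ are bounded and $\mathbb E\log u_K=-\sum H_i$. Summation gives

$$\psi_0(a)\le L(a):=\sum_i[\varphi(a_i)-(a_i-1)H_i].$$

Let $\xi$ be a subgradient of $\psi_0$ at $\mathbf 1$. Then $\xi\cdot(a-\mathbf 1)\le\psi_0(a)\le L(a)$, with equality at $\mathbf 1$. As $L$ is differentiable, $\xi_i=\partial_iL(\mathbf 1)=1-H_i$. The inequality $\psi_0(a)\ge\xi\cdot(a-\mathbf 1)$ is now the assertion. Q.E.D.

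### 3.1 The Dimensional Effect

THEOREM 1. *Let $f$ and $g$ have indices $\varepsilon$ and $\delta$. Put $R_i=H_i(f)-H_i(g)$ and $R=(H(f)-H(g))/K$. For a matched scheme and every $\rho>0$,*

$$rM_\rho\le G_\rho(f,g)\le\prod_{i=1}^Km(R_i)\le m(R)^K.$$

PROOF. The first inequality is Lemma 1, and the last follows from Lemma 4(a). For the middle one, choose any $\theta_1,\dots,\theta_K$. Lemma 6 gives

$$r\log[f]_{(\alpha_i)}\le\sum_i\big[-\rho\theta_i(H_i(f)-\varepsilon)+r\varepsilon\varphi(\alpha_i)\big],$$

$$r\log[g^{1/r}]_{(\beta_i)}=\log[g]_{(r\beta_i)}\le\sum_i\big[\rho\theta_i(H_i(g)-\delta)+\delta\varphi(r\beta_i)\big].$$

Also $\varphi(r\beta_i)=r[\varphi(\beta_i)-\varphi(1/r)]+\rho\theta_i\log r$. Add the two estimates to $r\sum\log Y(\theta_i)$. By Lemma 5 and Definition 2,

$$\log G_\rho=r\log\|f*g^{1/r}\|_r\le\sum_iT(\theta_i,R_i).$$

Minimize over each $\theta_i$ separately. Q.E.D.

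The function $m$ cannot be lowered at any point.

THEOREM 2. *Fix $\rho>0$, indices $\varepsilon,\delta$, and a real number $R$. For each $K$ there are densities $f,g$ on $\mathbb R^K$ with these indices and with $H(f)-H(g)=KR$, for which the spherical scheme is matched and*

$$\lim_{K\to\infty}M_\rho^{1/K}=m(R).$$

PROOF. Let $V_K(t)$ be the volume of the ball of radius $t$, and put

$$p_{\varepsilon,\sigma}(z)=J^{-1}\exp\Big[-\varepsilon K\Big(\frac{|z|}{\sigma\sqrt K}\Big)^{1/\varepsilon}\Big].$$

This density has index $\varepsilon$. Under it, the negative of the exponent has the gamma distribution with shape $\varepsilon K$. Hence

$$J=V_K(\sigma\sqrt K)\,\Gamma(\varepsilon K+1)(\varepsilon K)^{-\varepsilon K},\qquad H(p_{\varepsilon,\sigma})=\log J+\varepsilon K.$$

Stirling's formula gives $K^{-1}\log J=\frac12\log(2\pi e\sigma^2)-\varepsilon+o(1)$, uniformly in $\sigma$. Take $g=p_{\delta,1}$ and $f=p_{\varepsilon,\sigma}$, with $\sigma$ chosen so that $H(f)-H(g)=KR$. Then $\sigma\to e^R$. By Theorem 1, only a lower bound for $M_\rho$ is needed.

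We first bound $F_{Xx}$ from below, for $K\ge2$. The lens

$$\{z:\ |z|\le|X|,\ |z-x|\le|U|\}$$

lies in the searched region, and $f\ge f(X)$ on it. It is convex, contains $X$, and is invariant under the orthogonal maps fixing $x$. It therefore contains a $(K-1)$-dimensional disc, perpendicular to the axis $\mathbb Rx$ and centered on it, whose radius $h$ is the distance from $X$ to that axis. It meets the axis in a segment of length $\ell$. Here

$$h^2=\frac{|X|^2|U|^2-(X\cdot U)^2}{|X+U|^2},\qquad\ell=|X|+|U|-|X+U|.$$

Taking the convex hull of the disc and the segment, we obtain

$$F_{Xx}\ge f(X)\,\ell\,V_{K-1}(h)/K.\tag{5}$$

We now change measure. Take $\theta$ from Lemma 4(c), let $\tau$ be the common value in (3), and set

$$v=\tau\theta\alpha=e^{2R}\alpha^{2\varepsilon},\qquad w=\tau(1-\theta)\beta=(r\beta)^{2\delta},\qquad\gamma=-\tau b\theta(1-\theta).$$

Expansion gives

$$vw-\gamma^2=\tau^2\theta(1-\theta)/r>0,\qquad v+w+2\gamma=\tau/r.$$

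Under a new law $\mathbb P'$, let the pairs $(X_i,U_i)$ be independent and centered normal, with variances $v,w$ and covariance $\gamma$. Let $n(X,U)$ be their joint density. By (5),

$$M_\rho\ge\mathbb E'W,\qquad W=\frac{f(X)^rg(U)}{n(X,U)}\Big(\frac{\ell V_{K-1}(h)}K\Big)^\rho.$$

By the law of large numbers, $|X|^2/K$, $|U|^2/K$ and $X\cdot U/K$ tend in $\mathbb P'$-probability to $v$, $w$ and $\gamma$. So $h^2/K\to\tau\theta(1-\theta)$, and $\ell/\sqrt K$ has a positive limit. Writing $\mu=\frac12\log(2\pi e)$, we have, in probability,

$$\begin{aligned}K^{-1}\log f(X)&\to-\mu-R+\varepsilon b\theta,\\K^{-1}\log g(U)&\to-\mu-\delta\rho\theta,\\-K^{-1}\log n(X,U)&\to2\mu+\tfrac12\log[\tau^2\theta(1-\theta)/r],\\K^{-1}\log[\ell V_{K-1}(h)/K]&\to\mu+\tfrac12\log[\tau\theta(1-\theta)].\end{aligned}$$

The terms in $\mu$ cancel, and $K^{-1}\log W$ tends in probability to

$$-rR+\rho\theta(\varepsilon-\delta)+\frac r2\log(\tau\theta)+\frac12\log\frac{\tau(1-\theta)}r+\frac\rho2\log(1-\theta).$$

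Since $\tau\theta=e^{2R}\alpha^{2\varepsilon-1}$ and $\tau(1-\theta)/r=(r\beta)^{2\delta-1}$, this equals $\log m(R)$ by (4). For each $\eta>0$ and all large $K$, it follows that $M_\rho\ge\frac12m(R)^Ke^{-\eta K}$. Q.E.D.

Thus, for a given difference of entropies, the worst log-concave system is, to exponential order, one in which both densities decay exponentially with distance from the origin.

### 3.2 The Correlational Effect

We now replace the entropies by covariances.

*Definition 4.* Let $\kappa$ be the largest number such that

$$H(u)\ge\tfrac12\log\det(2\pi e\kappa\operatorname{Cov}u)$$

for every log-concave density $u$ in every dimension. Put $\kappa_1=\kappa$, $\kappa_{1/2}=1$, and $d^2=c^2/\kappa_\varepsilon$.

The slicing theorem [2] states that $(\sup u)(\det\operatorname{Cov}u)^{1/2}\le A^n$ for log-concave densities on $\mathbb R^n$, with $A$ absolute. (See [16] for an explicit $A$.) Since $H(u)\ge-\log\sup u$, it follows that $\kappa>0$. The one-sided exponential density shows that $\kappa\le e/2\pi$, and equality is the result announced in [3].

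TABLE I. THE SQUARE $d^2$ OF THE DIMENSIONAL FACTOR

| $f$ | $g$ | General $\rho$ | $\rho=1$ | $\rho=1$, $\kappa=e/2\pi$ |
|---|---|---|---|---|
| normal | normal | $r$ | $2$ | $2$ |
| normal | log-concave | $r^{2+1/\rho}/e$ | $8/e$ | $8/e$ |
| log-concave | normal | $e\,r^{1-1/\rho}/\kappa$ | $e/\kappa$ | $2\pi$ |
| log-concave | log-concave | $r^2/\kappa$ | $4/\kappa$ | $8\pi/e$ |

THEOREM 3. *Let $f$ and $g$ have indices $\varepsilon$ and $\delta$ and arbitrary covariance matrices. For a matched scheme and every $\rho>0$,*

$$rM_\rho\le G_\rho(f,g)\le\prod_{i=1}^Km\big(\tfrac12\log(\kappa_\varepsilon\lambda_i^2)\big)\le\prod_{i=1}^K\Big(1+\frac{\lambda_i^2}{d^2}\Big)^{-\rho/2}.$$

PROOF. Applying one invertible linear map to both $X$ and $U$ preserves $G_\rho$, the indices and the $\lambda_i$. We may therefore assume that $\Sigma_E=I$ and $\Sigma=\operatorname{diag}(\lambda_i^2)$.

Put $y_i=\frac12\log(\kappa_\varepsilon\lambda_i^2)$, a nonincreasing sequence. The first $k$ coordinates of $X$ have entropy at least $\frac12\sum_{i\le k}\log(2\pi e\kappa_\varepsilon\lambda_i^2)$. Those of $U$ have entropy at most $\frac k2\log(2\pi e)$, since the normal density maximizes entropy for a given covariance. Hence

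$$S_k:=\sum_{i\le k}(R_i-y_i)\ge0\qquad(k=1,\dots,K).$$

Let $\Psi=-\log m$, let $p_i$ be its right derivative at $y_i$, and put $p_{K+1}=0$. By Lemma 4(a), $p_1\ge\cdots\ge p_K\ge0$, and

$$\sum_i[\Psi(R_i)-\Psi(y_i)]\ge\sum_ip_i(R_i-y_i)=\sum_k(p_k-p_{k+1})S_k\ge0.$$

So $\prod m(R_i)\le\prod m(y_i)$. Apply Theorem 1 and Lemma 4(b). Q.E.D.

The case $\rho=\varepsilon=\delta=1$ is (2). For normal $f$, the first product in Theorem 3 is exact to exponential order at every common limiting value of the $\lambda_i$. Indeed, $p_{\delta,1}$ has covariance $I$ or $(1+1/K)I$, so $\lambda_i\to e^R$ in the examples of Theorem 2.

THEOREM 4. *Fix $\rho$ and a row of Table I, and let $d_0$ be the value of $d$ with $e/2\pi$ in place of $\kappa$. Suppose that $d'>0$, $A_K^{1/K}\to1$, and*

$$M_\rho\le A_K\prod_i(1+\lambda_i^2/d'^2)^{-\rho/2}$$

*for all $K$ and all pairs in that row for which the spherical scheme is matched. Then $d'\ge d_0$. Thus the first two rows are best possible, and so are the last two if $\kappa=e/2\pi$.*

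PROOF. Let the error be $tU$, and let $t\to0$. Then $F_{Xx}$ is the mass of a ball of radius $t|U|$ having $X$ on its boundary. If $f$ is continuous almost everywhere, Fatou's lemma gives

$$\liminf_{t\to0}t^{-\rho K}M_\rho\ge\int f^r\cdot\mathbb E\,V_K(|U|)^\rho.\tag{6}$$

For $\varepsilon=\frac12$ let $f$ be standard normal. For $\varepsilon=1$ let it be a product of one-sided exponential densities of variance $1$. Then $(\int f^r)^{2/(\rho K)}$ equals $r^{-1/\rho}/2\pi$ or $r^{-2/\rho}$, respectively.

Let $U$ have density $p_{\delta,1}$. The gamma distribution gives

$$\mathbb E\,V_K(|U|)^\rho=V_K(\sqrt K)^\rho\,(\delta K)^{-\rho\delta K}\,\frac{\Gamma(r\delta K)}{\Gamma(\delta K)}.$$

Raised to the power $2/(\rho K)$, this tends to $2\pi e\,(r^{1+1/\rho}/e)^{2\delta}$. In each of the four cases the product of the two limits is $d_0^2$.

On the other hand, the supposed bound makes the left side of (6) at most $A_K[d'^2(1+1/K)]^{\rho K/2}$. Let $K\to\infty$. Q.E.D.

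A bound in the other direction follows from Massey's argument [17].

THEOREM 5. *If $f$ has finite covariance and $g$ is log-concave, then for every scheme*

$$F_K\ge e^{-1}\kappa^{K/2}\prod_i(1+\lambda_i^2)^{-1/2}.$$

PROOF. Put $q=f*g$ and $\mathcal I=H(q)-H(g)$. For $t>0$, Jensen's inequality and the uniformity of $F_{zx}$ give

$$-tF_K-\mathcal I=\mathbb E\log\frac{e^{-tF_{Xx}}q(x)}{g(x-X)}\le\log\iint e^{-tF_{zx}}f(z)q(x)\,dz\,dx\le-\log t.$$

Taking $t=1/F_K$ yields $F_K\ge e^{-1-\mathcal I}$. Finally,

$$\mathcal I\le\tfrac12\log\det(2\pi e(\Sigma+\Sigma_E))-\tfrac12\log\det(2\pi e\kappa\Sigma_E).\qquad\text{Q.E.D.}$$

## 4. Summary and Comments

By Theorems 3 and 5, every log-concave system with a matched search satisfies

$$e^{-1}\kappa^{K/2}\le F_K\,\det(I+\Sigma_E^{-1}\Sigma)^{1/2}\le\tfrac12(4/\kappa)^{K/2}.$$

The two covariance matrices therefore determine $F_K^{1/K}$ to within an absolute factor. For a normal population, the worst log-concave errors raise the dimensional factor from $\sqrt2$ to $\sqrt{8/e}\simeq1.72$. Granted [3], the worst log-concave pairs raise it to $\sqrt{8\pi/e}\simeq3.04$.

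The moments also control the chance of a wrong first choice. Suppose the file holds $Q$ categories drawn independently from $f$. That chance is at most $\mathbb E\min(1,QF_{Xx})\le Q^\rho M_\rho$ for $0<\rho\le1$, so Theorems 1 and 3 apply to it.

Matching cannot be omitted. Let $f$ be standard normal, let $U$ have independent two-sided exponential coordinates of variance $1$, and use the spherical scheme. Since $\mathbb E|U|^K\ge\mathbb E|U_1|^K=K!\,2^{-K/2}$, the $K$th root of the right side of (6), with $\rho=1$, is at least a constant times $\sqrt K$. No fixed $d$ will then serve.

For non-normal populations, the sharpness proved in terms of covariances concerns only the constant $d$. We have not found the exact worst-case rate for given covariances when the $\lambda_i$ are of moderate size.

## 5. Exact Formulas and Bounds for Normal Errors

When $g$ is normal, the coefficient $D_K$ of (1) can be recovered in full. Put

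$$\Phi(A)=\frac1\pi\int_0^{\pi/2}\prod_{i=1}^K\Big(1+\frac{A\lambda_i^2}{2\sin^2\omega}\Big)^{-1/2}d\omega.$$

Wallis's integral gives

$$\Phi(A)\le\frac{A^{-K/2}D_K}{\lambda_1\cdots\lambda_K},\tag{7}$$

and the ratio of the two sides tends to $1$ as $\lambda_K\to\infty$.

Part (a) below is the exact formula asked for in [1]. It is familiar in the theory of fading channels [18]. The estimate of $G_1$ behind (b) is a form of the classical cutoff-rate bound for a power-limited normal channel (compare [8]). Part (c) rests on Theorem 3.

THEOREM 6. *Let $g$ be normal and the scheme matched.*

(a) *If $f$ is normal, then $F_K=\Phi(1)$.*

(b) *If $f$ has finite covariance, then $F_K\ge\Phi(e/2)$. No smaller argument serves for all $K$.*

(c) *If $f$ is log-concave, then $F_K\le\Phi(2\kappa/e)$. In no dimension can the argument exceed $1/\pi$, which is its value if $\kappa=e/2\pi$.*

PROOF. We may assume that both densities are centered, $\Sigma_E=I$ and $\Sigma=\operatorname{diag}(\lambda_i^2)$. Let $Z$ be an independent copy of $X$, and let $N$ be an independent standard normal variable. Then

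$$F_K=\mathbb P(|Z-X-U|\le|U|)=\mathbb P(N\ge|Z-X|/2).$$

Craig's formula [19] states that $\mathbb P(N\ge t)=\pi^{-1}\int_0^{\pi/2}e^{-t^2/(2\sin^2\omega)}d\omega$ for $t\ge0$. Direct integration gives $G_1(f,g)=\mathbb Ee^{-|Z-X|^2/8}$. Hence

$$F_K=\frac1\pi\int_0^{\pi/2}G_1(f_\omega,g)\,d\omega,\tag{8}$$

where $f_\omega$ is the density of $X/\sin\omega$. For normal $f$ we have $G_1=\prod(1+\lambda_i^2/2)^{-1/2}$, which proves (a).

The inequality in (c) follows from (8) and Theorem 3 with $d^2=e/\kappa$. For the exponential population of Theorem 4, the right side of (6) is $2^{-K}\mathbb EV_K(|U|)=\pi^{K/2}D_K$. Comparison with (7) shows that an admissible argument is at most $1/\pi$.

For (b), define $y_i\in(0,1)$ by $\lambda_i^2=(1-y_i^2)/y_i$. Let $n$ be the centered normal density with independent coordinates of variances $v_i=2(1-y_i)/y_i$. Then $G_1(n,g)=\prod y_i^{1/2}$, and Jensen's inequality gives

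$$\int(f*\sqrt g)(n*\sqrt g)=\mathbb E\prod_i\frac{e^{-X_i^2/(8+2v_i)}}{(1+v_i/4)^{1/2}}\ge\prod_i\Big(\frac{2y_i}{1+y_i}\Big)^{1/2}e^{-(1-y_i)/4}.$$

By the Cauchy–Schwarz inequality,

$$G_1(f,g)^{-2}\le\prod_i\frac{(1+y_i)^2e^{1-y_i}}{4y_i}\le\prod_i\Big(1+\frac{e\lambda_i^2}4\Big).$$

The last step holds because $4y+e(1-y^2)-(1+y)^2e^{1-y}$ vanishes at $0$ and $1$ and has second derivative $-2e+(1+2y-y^2)e^{1-y}\le0$ between them. Substitution in (8) gives $F_K\ge\Phi(e/2)$.

Finally, let $f$ be uniform on the ball of radius $\sqrt{K+2}$, so that $\Sigma=I$, and let $\Sigma_E=t^2I$. Then

$$F_K\le G_1\le\int f^2\cdot\Big(\int\sqrt g\Big)^2=\frac{(8\pi)^{K/2}t^K}{V_K(\sqrt{K+2})}.$$

Suppose that $F_K\ge\Phi(A)$ always holds. Let $t\to0$, take the power $2/K$, and let $K\to\infty$. This gives $2/A\le4/e$, that is, $A\ge e/2$. Q.E.D.
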